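# SHARP MINIMAX BOUNDS FOR NONADAPTIVE COMPRESSIVE PHASE RETRIEVAL UNDER POISSON NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately a $k$-sparse signal in $\mathbb C^d$ can be recovered from $n$ Poisson corrupted intensities, when the sensing matrix is chosen nonadaptively with squared column norms at most $T$. Let $L=\log(ed/k)$ and $G=\log(n/(kL))$. For $n\ge CkL$, the minimax squared error over all such matrices has order $(k/T)(1+L/G)$. When $G$ and $L/G$ both diverge, it equals $(1+o(1))\,kL/(TG)$. For $k\ge2$, the Gaussian and nested Gaussian matrices of earlier work cannot do better than order $kL/T$. A randomized design attains our bound in polynomial time, at every intensity, and tolerates approximate sparsity. A single fixed matrix attains it for all $k$-sparse signals, with an estimator that uses exhaustive search.

***Index Terms*—** Compressive Phase Retrieval, Poisson Noise, Minimax Risk, Expander Graphs

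## 1. INTRODUCTION

Optical detectors count photons. They lose the phase of the incoming field, and their counts are Poisson distributed. For a sparse signal, one would like to use few detectors and little light. This paper determines the trade-off between these two resources.

PhaseLift [2, 3] recovers a general signal by semidefinite programming. Bahmani and Romberg [4] and Iwen, Viswanathan and Wang [5] combined phase retrieval with a second, sparse recovery stage, using $O(k\log(d/k))$ measurements. Talegaonkar, Khirwadkar and Rajwade [1] adapted this method to Poisson noise through a variance stabilizing transform. Their Theorem 2 bounds the error in $xx^*$ by an intensity-dependent constant, which does not decay with $n$.

For general signals under Poisson noise, Huang, Li and Needell [8] improved on [6, 7] and obtained the optimal error $\min\{\|x\|,\sqrt{d/n}\}$ for Gaussian-type sampling. They also apply their framework to sparse signals. Using such an estimator as the first stage of [4, 5] gives squared error $O(kL/n)$. This is the benchmark we improve. It is optimal for those sensing matrices, but we show that it is not optimal for the problem.

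Our methods have several precedents. Sparse sketches locate large coordinates in [11], and do so from phaseless data without Poisson noise in [9]. Expanders were used for linear Poisson measurements in [10]. Sparse state tomography also finds the support before the phases, but adaptively [12]. Our lower bound adapts the dimension count of Wilde and Winter [13], and our fixed-matrix estimator is a minimum-distance estimator in the spirit of [14].

**Main Contributions:** For nonadaptive measurements, known $k$, and $n$ at least a large multiple of $kL$, we prove the following.

1. A randomized design and a polynomial-time algorithm improve the benchmark by a factor of order $\min\{G,L\}$ (Theorem 1).
2. One fixed matrix gives the same bound for all $k$-sparse signals, with an inefficient estimator (Theorem 2).
3. No design improves the order, or the leading constant when $G,L/G\to\infty$ (Theorem 3). For $k\ge2$, dense designs cannot improve on the order of the benchmark (Theorem 4).

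## 2. PRELIMINARIES

### 2.1. Measurement model

Given $A\in\mathbb C^{n\times d}$, we observe independent counts
$$y_i\sim\mathrm{Poisson}(|(Ax)_i|^2),\qquad i=1,\dots,n.$$
A *design of exposure $T$* is a possibly random matrix, chosen independently of $x$ and known to the estimator, whose squared column norms are at most $T$. The matrices in [1, 4, 8] correspond to $T\asymp n$.

Write $\|\cdot\|$ for the Euclidean or operator norm, and let $\mathrm{dist}(u,v)=\min_{|\omega|=1}\|u-\omega v\|$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. Let $\sigma_k(x)=\min_{|S|\le k}\|x-x_S\|$. The minimax risk is
$$\mathcal R=\inf_{A,\hat x}\ \sup_{\|x\|_0\le k}\mathbb E\,\mathrm{dist}^2(\hat x,x),$$
where $A$ ranges over designs of exposure $T$. Restricting to deterministic matrices defines $\mathcal R_{\rm det}\ge\mathcal R$.

Throughout, $1\le k\le d$, logarithms are natural, and
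$$L=\log\frac{ed}{k},\qquad G=\log\frac{n}{kL}.$$
The constants $c,C$ are absolute unless they carry a subscript, and may change from line to line. Replacing $(A,x)$ by $(A/\sqrt T,\sqrt T x)$ leaves the data unchanged, so all constructions and proofs take $T=1$.

### 2.2. The two standard stages

The low-rank stage is PhaseLift with an $\ell_1$ fit. For a matrix $W$ with rows $w_i^*$, minimize $\sum_i|w_i^*Vw_i-y_i|$ over $V\succeq0$, to additive accuracy 1. Let $\mathrm{PL}(y)$ be a vector $\hat v$ for which $\hat v\hat v^*$ is nearest to the solution in Frobenius norm. Combining [3] with square-root variance stabilization gives the following.

**Lemma 1:** For each $m$ there is $W_m\in\mathbb C^{C_0m\times m}$, with $C_0$ absolute and $\|W_m\|\le1$, such that for every $v\in\mathbb C^m$ and $y\sim\mathrm{Poisson}(|W_mv|^2)$,
$$\mathbb E\,\mathrm{dist}^2(\mathrm{PL}(y),v)\le Cm.$$

For the sparse stage, fix $\Psi\in\mathbb R^{m_1\times d}$ with $m_1\le CkL$ and
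$$\tfrac34\|u\|^2\le\|\Psi u\|^2\le\tfrac54\|u\|^2\quad\text{for all $3k$-sparse }u.$$
Such matrices exist [16, Ch. 9]. Run iterative hard thresholding from zero on data $v$. By [16, Thm. 6.18], its $t$-th iterate is within $2^{-t}\|u\|+5\|v-\Psi u\|$ of every $k$-sparse $u$. Since $\|u\|\le2\|v\|+2\|v-\Psi u\|$, stopping at $t=\lceil\log_2(1+\|v\|)\rceil$ gives a $k$-sparse vector satisfying
$$\|\mathrm{IHT}(v)-u\|\le2+7\|v-\Psi u\|.\tag{1}$$

## 3. OPTIMAL DESIGNS FOR POISSON CORRUPTED MEASUREMENTS

The intuition is as follows. Locating one coordinate takes about $L$ nats. If the signal illuminates only about $kL$ of the $n$ detectors, each photon conveys about $G$ nats. A coordinate should therefore become visible once it emits $L/G$ photons. We accordingly spend almost all the exposure on a sparse matrix.

Fix $0<\eta\le1/100$ and set
$$r=\max\{1,(1+\eta)L/G\},\qquad \tau=\lfloor(1+2\eta)r\rfloor,\qquad D=\lceil L/\eta^4\rceil,$$
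$$K=k+\lceil2k/\eta^2\rceil,\qquad p=K+k,\qquad \chi=\sqrt{(1-2\eta)/D}.$$
We assume $n\ge C_\eta kL$. In particular $G\ge2$, so $r\le L\le\eta^4D$.

**Lemma 2:** There is a binary matrix $B$ with $d$ columns, at most $n/2$ rows and $D$ ones per column, such that any $s\le p$ columns together cover at least $(D-r)s$ rows.

The design stacks three blocks:
$$A_1=\sqrt{\eta/2}\,W_{m_1}\Psi\Theta_1,\qquad A_2=\chi B\Pi\Theta_2,\qquad A_3=\sqrt\eta\,W_{m_3}\Phi.\tag{2}$$
Here $\Theta_1,\Theta_2$ are diagonal matrices of uniform random signs, and $\Pi$ is a uniform permutation matrix. The columns of $\Phi$ are uniform unit vectors in $\mathbb R^{m_3}$, where $m_3=\lceil p/\eta\rceil$. All these choices are independent.

The squared column norms are at most $\eta+(1-2\eta)+\eta=1$. There are at most $n$ rows, and we pad with zero rows. Let $y^{(1)},y^{(2)},y^{(3)}$ be the counts from the three blocks. Let $\mathcal N(j)$ be the support of column $j$ of $A_2$, and put $\mathcal N(U)=\bigcup_{j\in U}\mathcal N(j)$.

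**Algorithm 1: 3 Stage Method**

1. *Coarse stage.* Let $S_1$ be the support of $\mathrm{IHT}\big(\sqrt{2/\eta}\,\mathrm{PL}(y^{(1)})\big)$.
2. *Counting stage.* For each $j$, discard the $\tau$ largest of the counts $y^{(2)}_i$, $i\in\mathcal N(j)$, and let $s_j$ be the sum of the rest. Let $S_2$ index the $\min\{K,d\}$ largest scores $s_j$.
3. *Refitting stage.* Put $S=S_1\cup S_2$. Output $\hat x$ equal to $\eta^{-1/2}\Phi_S^\dagger\,\mathrm{PL}(y^{(3)})$ on $S$ and zero elsewhere.

Here $\Phi_S^\dagger$ is the pseudoinverse of the columns indexed by $S$. Given the design, the algorithm runs in polynomial time. It needs no knowledge of the intensity.

### 3.1. Performance bounds

**Theorem 1:** *Bounds for Algorithm 1*

For every $\varepsilon\in(0,1)$ there are $\eta$ and $C_\varepsilon$ such that, if $n\ge C_\varepsilon kL$, then for every $x\in\mathbb C^d$ the design (2) and Algorithm 1, scaled to exposure $T$, satisfy
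$$\mathbb E\,\mathrm{dist}^2(\hat x,x)\le(1+\varepsilon)\Big(\sigma_k(x)^2+\frac{kL}{TG}\Big)+C_\varepsilon\frac kT.$$
The expectation is over the design and the noise.

**Theorem 2:** *Bounds for one fixed matrix*

For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, if $n\ge C_\varepsilon kL$, then
$$\mathcal R_{\rm det}\le\frac kT\Big((1+\varepsilon)\frac LG+C_\varepsilon\Big).$$
The estimator in the proof uses exhaustive search.

**Theorem 3:** *Lower bound for all designs*

For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, if $n\ge C_\varepsilon kL$, then
$$\mathcal R\ge\frac kT\max\Big\{(1-\varepsilon)\frac LG-C_\varepsilon,\ \frac1{4e}\Big\}.$$

**Corollary:** For $n\ge CkL$, both $\mathcal R$ and $\mathcal R_{\rm det}$ have order $(k/T)(1+L/G)$. If $G\to\infty$ and $L/G\to\infty$, then both equal
$$(1+o(1))\,\frac{k\log(ed/k)}{T\log\big(n/(k\log(ed/k))\big)},$$
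with no further condition on $k$ or $T$.

The corollary is immediate from the three theorems. All other proofs are in the supplemental material after the references.

## 4. COMPARISON WITH DENSE MEASUREMENTS

Our improvement changes the sensing matrix of [1]. This change is necessary.

**Theorem 4:** *Lower bound for dense designs*

Let $k\ge2$, and let $n$ be arbitrary. Suppose that, with probability at least $1/2$, a random matrix $A$ has squared column norms at most $T$ and no zero in its first column. Then every estimator satisfies
$$\sup_{\|x\|_0\le k}\mathbb E\,\mathrm{dist}^2(\hat x,x)\ge ckL/T.$$

The reason is that one bright coordinate illuminates every detector. The noise then behaves like Gaussian noise, for which the logarithm is known to be unavoidable [15].

**Observations.** Take $T\asymp n$ and $n\ge CkL$. Theorem 4 covers Gaussian matrices and the nested matrices of [1, 4]. For $k\ge2$ and $d/k\to\infty$, the worst-case squared errors compare as follows.

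| Measurements $n$ | Gaussian or nested, any estimator | Optimal design |
|---|---|---|
| $CkL$ | $\Omega(kL/n)$ | $\Theta(kL/n)$ |
| $kL^2$ | $\Omega(kL/n)$ | $\Theta(kL/(n\log L))$ |
| $k(d/k)^\beta$, fixed $0<\beta<1$ | $\Omega(kL/n)$ | $\Theta_\beta(k/n)$ |

In the last row the logarithm disappears, although $n/d\to0$.

To compare directly with [1, Thm. 2], let $x$ be $k$-sparse and put $R=C(k/n)(1+L/G)$. Both of our estimators satisfy
$$\mathbb E\|\hat x\hat x^*-xx^*\|_F\le2\|x\|\sqrt R+R.$$
This bound tends to zero as $n$ grows.

## 5. DISCUSSION AND FUTURE WORK

We have found the order of the minimax risk for all $n\ge CkL$, and its leading constant when $G,L/G\to\infty$. The constant remains open when either quantity stays bounded. We also do not know whether Theorem 2 can be attained in polynomial time.

The matrices $W_m,\Psi,B$ come from probabilistic existence arguments, and the constants $C_\varepsilon$ are large. Explicit designs, dark counts and adaptive measurements are natural next questions.

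## SUPPLEMENTAL MATERIAL

### A. Proofs of Lemmas 1 and 2

For $\delta=\mathrm{dist}(u,v)$ we have
$$2\|uu^*-vv^*\|_F^2\ge(\|u\|^2+\|v\|^2)^2-4|u^*v|^2=\delta^2\big(\|u\|^2+\|v\|^2+2|u^*v|\big).$$
Consequently,
$$\delta\max\{\|v\|,\delta\}\le\sqrt2\,\|uu^*-vv^*\|_F.\tag{3}$$

**Proof of Lemma 1.** We use [3, Thm. 1.3]. For a standard complex Gaussian matrix $W$ with $m'\ge C_0m$ rows, the following holds with probability $1-O(e^{-cm'})$. For all $v$ and all data $b$, any minimizer $V\succeq0$ of $\sum_i|w_i^*Vw_i-b_i|$ satisfies
$$\|V-vv^*\|_F\le C\big\|b-|Wv|^2\big\|_1/m'.$$

Take $m'=C_0m$ with $C_0$ large. Choose such a $W$ that also has $\|W\|\le3\sqrt{m'}$, and put $W_m=W/(3\sqrt{m'})$. Every $V\succeq0$ is a minimizer for its own exact data. Hence the rows of $W_m$ satisfy
$$\|V-vv^*\|_F\le C\sum_i|w_i^*(V-vv^*)w_i|\qquad\text{for all }V\succeq0\text{ and all }v.$$

Let $a=1+\|\sqrt y-|W_mv|\|$. By Cauchy–Schwarz, $\|y-|W_mv|^2\|_1\le a(2\|v\|+a)$. The computed solution is therefore within $Ca(\|v\|+a)$ of $vv^*$, and passing to $\hat v\hat v^*$ at most doubles this error. By (3), $\mathrm{dist}(\hat v,v)\le Ca$.

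For $Y\sim\mathrm{Poisson}(\lambda)$ with $\lambda>0$,
$$\mathbb E(\sqrt Y-\sqrt\lambda)^2\le\mathbb E(Y-\lambda)^2/\lambda=1,$$
and the left side vanishes for $\lambda=0$. Thus $\mathbb Ea^2\le2+2C_0m$. ∎

**Proof of Lemma 2.** Form $D$ groups of $q=\lfloor n/(2D)\rfloor$ rows. Each column independently picks one uniform row from each group.

Expose the $sD$ picks of $s$ given columns in order. Each repeats an earlier row with conditional probability at most $s/q$. Put $\theta=eDp/(rq)$. Since $r\ge L/G$,
$$\theta\le C_\eta Ge^{-G}\le e^{-G/(1+\eta)}$$
once $G$ is large in terms of $\eta$. Hence $\theta^r\le e^{-L}$.

With $t=\lceil rs\rceil$, the probability of at least $rs$ repeats is at most
$$\binom{sD}{t}(s/q)^t\le(\theta s/p)^{rs}.$$
Since $r\ge1$, the union bound over all sets of at most $p$ columns gives
$$\sum_{s=1}^p\Big[\frac{ed}s\Big(\frac{\theta s}p\Big)^r\Big]^s\le\sum_{s\ge1}(k/p)^s<1.\qquad∎$$

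A row covered by $t\ge2$ columns accounts for $t-1\ge t/2$ repeats. Lemma 2 therefore implies
$$\sum_{j\in U}|\mathcal N(j)\cap\mathcal N(U\setminus\{j\})|\le2r|U|\qquad(|U|\le p).\tag{4}$$
For fixed $U$, symmetry under $\Pi$ shows that each summand has expectation at most $2r$.

### B. Proof of Theorem 1

**Lemma 3:** Take $D'=\lceil(1-2\eta)D\rceil$ independent Poisson variables of mean $(1-4\eta)\lambda/D$. Let $s$ be their sum after the $\tau$ largest are removed. For all $\lambda,h\ge0$,
$$\lambda\,\mathbb P(s\le h)\le(1+10\eta)\tau+4h+\eta^{-2}.$$

*Proof.* Suppose first that $\lambda\le\eta D$. The number $Z$ of nonzero variables is binomial, with mean at least $(1-7\eta)\lambda$ and variance at most $\lambda$. Also $s\ge Z-\tau$. If $(1-8\eta)\lambda\le\tau+h$, then $\lambda\le(1+10\eta)(\tau+h)$ and the claim follows. Otherwise Chebyshev's inequality gives $\mathbb P(s\le h)\le1/(\eta^2\lambda)$.

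Now suppose that $\lambda>\eta D$. We may assume $h<\lambda/4$. Since $\tau\le2\eta^4D$, the sum of any given $D'-\tau$ variables is Poisson with mean at least $\lambda/2$. It is at most $\lambda/4$ with probability at most $e^{-\lambda/16}$. The number of choices of removed variables is at most
$$(eD/\tau)^\tau\le e^{2\sqrt{\tau D}}\le e^{3\eta^2D}\le e^{\lambda/32}.$$
Thus $\lambda\,\mathbb P(s\le h)\le\lambda e^{-\lambda/32}\le\eta^{-2}$. ∎

Let $H$ index the $k$ largest entries of $x$ in modulus. Put $\sigma=\sigma_k(x)$ and $z=A_2x_{H^c}$. For $j\in H$, call a row of $\mathcal N(j)$ *private* if it lies outside $\mathcal N(H\setminus\{j\})$. Call $j$

- *crowded* if more than $\eta D$ of its rows are not private;
- *masked* if more than $\eta D$ of its private rows have $|z_i|>\eta\chi|x_j|$;
- *regular* if it is neither crowded nor masked.

**Lemma 4:** For any fixed $\Pi$ and $\Theta_2$,
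$$\mathbb E\sum_{j\text{ regular},\ j\notin S_2}|x_j|^2\le(1+13\eta)kr+k\eta^{-2}+4\eta\|z\|^2.$$

*Proof.* Assume $K<d$, since otherwise the sum is empty. Let $M$ be the total count of the second block outside $\mathcal N(H)$. Then $\mathbb EM\le\|z\|^2$, and $M$ is independent of the counts in $\mathcal N(H)$.

The set $F=S_2\setminus H$ has size $f\ge2k/\eta^2$. Order $H\cup F$ with $H$ first. Call a row of a column a *repeat* if an earlier column also covers it. By Lemma 2, there are at most $r(k+f)\le(1+\eta)rf$ repeats in total. So the number of members of $F$ with at most $\tau$ repeats is at least
$$\Big(1-\frac{1+\eta}{1+2\eta}\Big)f\ge k/\eta.$$
For each of these, $s_j$ is at most the total count on its rows that are not repeats. Those sets of rows are disjoint and lie outside $\mathcal N(H)$. Hence some member of $S_2$ has score at most $h=\eta M/k$, and so does every $j\notin S_2$.

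A regular $j$ has at least $D'$ private rows with intensity at least
$$(1-\eta)^2\chi^2|x_j|^2\ge(1-4\eta)|x_j|^2/D.$$
Its score is nondecreasing in every count and is independent of $h$. Apply Lemma 3 with $\lambda=|x_j|^2$, conditionally on $h$, and sum over the at most $k$ regular indices. ∎

**Masked coordinates.** A masked $j$ has $\sum_i|z_i|^2\ge\eta^3D\chi^2|x_j|^2$, where the sum runs over its private rows. Averaging over the signs and then using (4) with $U=H\cup\{j'\}$ gives
$$\mathbb E\|z_{\mathcal N(H)}\|^2=\chi^2\sum_{j'\notin H}|x_{j'}|^2\,\mathbb E|\mathcal N(j')\cap\mathcal N(H)|\le2r\chi^2\sigma^2.$$
Private rows of different indices are disjoint, so
$$\mathbb E\sum_{j\text{ masked}}|x_j|^2\le\frac{2r\sigma^2}{\eta^3D}\le2\eta\sigma^2.\tag{5}$$

**Crowded coordinates.** Let $v_1=\sqrt{2/\eta}\,\mathrm{PL}(y^{(1)})$. Apply (1) to $u=\omega\Theta_1x_H$ with a suitable phase $\omega$:
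$$\|x_{H\setminus S_1}\|\le2+7\,\mathrm{dist}(v_1,\Psi\Theta_1x)+7\|\Psi\Theta_1x_{H^c}\|.$$
Lemma 1 and the random signs give $\mathbb E\|x_{H\setminus S_1}\|^2\le C(kL/\eta+\sigma^2)$.

By (4) and Markov's inequality, each $j\in H$ is crowded with probability at most $2r/(\eta D)\le2\eta^3r/L$. This event depends only on $\Pi$, so it is independent of $S_1$. Therefore
$$\mathbb E\sum_{j\text{ crowded},\ j\notin S_1}|x_j|^2\le C\eta^2(kr+\sigma^2).\tag{6}$$

Since $\mathbb E\|z\|^2\le\sigma^2$, Lemma 4, (5) and (6) yield
$$\mathbb E\|x_{S^c}\|^2\le(1+C\eta)(\sigma^2+kr)+k\eta^{-2}.\tag{7}$$

**Refitting.** Condition on $S$, which is independent of the third block. For a standard real Gaussian $m\times p$ matrix $\Gamma$ with $m\ge p+4$, [17, Prop. 10.4] gives
$$\mathbb P\Big(\|\Gamma^\dagger\|\ge\frac{te\sqrt m}{m-p+1}\Big)\le t^{-(m-p)}\qquad(t\ge1).$$
For $m=m_3\ge100p$, this implies $\mathbb E\|\Gamma^\dagger\|^4\le C/m^2$. Also $\mathbb E\|\Gamma\|^4\le Cm^2$. We can realize $\Phi_S$ by normalizing $|S|\le p$ columns of $\Gamma$. Then $\|\Phi_S^\dagger\|\le\|\Gamma\|\|\Gamma^\dagger\|$, and so $\mathbb E\|\Phi_S^\dagger\|^2\le C$.

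By Lemma 1, there is a phase $\omega$ such that
$$\omega\eta^{-1/2}\mathrm{PL}(y^{(3)})=\Phi x+g,\qquad \mathbb E[\|g\|^2\mid\Phi]\le Cm_3/\eta.$$
Splitting the error between $S$ and $S^c$ gives
$$\mathrm{dist}^2(\hat x,x)\le\|x_{S^c}\|^2+2\|\Phi_S^\dagger\Phi x_{S^c}\|^2+2\|\Phi_S^\dagger g\|^2.$$
The columns outside $S$ are independent and centered, with covariance $I/m_3$. Hence
$$\mathbb E\|\Phi_S^\dagger\Phi x_{S^c}\|^2=\frac{\|x_{S^c}\|^2}{m_3}\,\mathbb E\|\Phi_S^\dagger\|_F^2\le C\eta\|x_{S^c}\|^2.$$
The term involving $g$ has expectation at most $Cm_3/\eta\le C_\eta k$. Averaging over $S$ and using (7),
$$\mathbb E\,\mathrm{dist}^2(\hat x,x)\le(1+C\eta)(\sigma^2+kr)+C_\eta k.$$
Since $r\le1+(1+\eta)L/G$, taking $\eta$ to be a small multiple of $\varepsilon$ proves the theorem. ∎

### C. Proof of Theorem 2

**The matrix.** For every $I\subseteq[d]$ with $1\le|I|\le p$, fix a $1/4$-net $\mathcal E_I$ of the unit sphere of $\mathbb C^I$, of size at most $9^{2p}$. Every Hermitian $X$ supported on $I\times I$ satisfies
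$$\|X\|\le2\max_{f\in\mathcal E_I}|f^*Xf|.\tag{8}$$
Together, the nets contain at most $e^{C_\eta kL}$ points.

Let $n'=\lfloor n/2\rfloor$. Let $\Gamma$ have rows $g_i^*/\sqrt{n'}$, where $g_1,\dots,g_{n'}$ are independent standard complex Gaussian vectors. For a unit vector $f$, put
$$w_i(f)=2-4e^{-|g_i^*f|^2}\in[-2,2],\qquad M_f=\frac1{n'}\sum_iw_i(f)g_ig_i^*.$$
The variable $|g_i^*f|^2$ is standard exponential. So $\mathbb Ew_i(f)=0$ and $\mathbb E[w_i(f)|g_i^*f|^2]=1$, which gives $\mathbb EM_f=ff^*$.

For fixed unit vectors $u$ and $f$, Bernstein's inequality shows that $u^*M_fu$ and $\|\Gamma u\|^2$ are within $\eta/2$ of their means, except with probability $4e^{-c\eta^2n'}$. By a union bound and (8), for $n\ge C_\eta kL$ we can fix $\Gamma$ such that
$$|u^*(M_f-ff^*)u|\le\eta\|u\|^2,\qquad\|\Gamma u\|^2\le2\|u\|^2\tag{9}$$
for all net points $f$ and all $p$-sparse $u$.

Stack $\chi B$ and $\sqrt\eta\,\Gamma$. This deterministic matrix has exposure 1.

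**The estimator.** Compute $S=S_2$ by the counting stage, using the block $\chi B$. Let $y'$ be the counts from the other block. Put $k_0=2\eta^3kr/L\le k/2$. Let $\mathcal E$ be the union of the nets $\mathcal E_I$ over $I\supseteq S$ with $|I\setminus S|\le2k_0$.

For a vector $u$, let $J(u)$ index its $\lfloor k_0\rfloor$ largest entries outside $S$, or all of $S^c$ if that set is smaller. Define
$$\xi(u)=\max_{f\in\mathcal E}\Big|\eta^{-1}\sum_iw_i(f)y'_i-u^*M_fu\Big|,\qquad \pi(u)=\big\|uu^*-u_{S\cup J(u)}u_{S\cup J(u)}^*\big\|_F.$$
Choose $\hat u$ minimizing $\xi+\eta\pi$ over $k$-sparse vectors, to additive accuracy 1. With $\hat J=J(\hat u)$, output $\hat x=\hat u_{S\cup\hat J}$.

**Missed energy.** Let $x$ be $k$-sparse. Then $z=0$, so no index is masked. Let $J$ be the set of crowded indices outside $S$. By (4), $|J|\le2rk/(\eta D)\le k_0$. By Lemma 4, the quantity $\kappa=\|x_{(S\cup J)^c}\|$ satisfies
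$$\mathbb E\kappa^2\le(1+13\eta)kr+k\eta^{-2}.\tag{10}$$
Also,
$$\pi(x)\le\|xx^*-x_{S\cup J}x_{S\cup J}^*\|_F=\big(\|x\|^4-\|x_{S\cup J}\|^4\big)^{1/2}\le\sqrt2\,\kappa\|x\|.$$

**Noise.** Let $\zeta\ge1$ be the smallest number with $\xi(x)\le4\|x\|\zeta+\zeta^2$. The counts $y'$ are independent of $S$, and by (9) their total mean is at most $2\eta\|x\|^2$. Bernstein's inequality for weighted Poisson sums gives
$$\mathbb P(\zeta^2>t/\eta\mid S)\le2|\mathcal E|e^{-t}\qquad(t\ge1).$$
Moreover,
$$\log|\mathcal E|\le2p\log9+2k_0\log\frac{ed}{2k_0}\le C_\eta k+4\eta^3kr\Big(2+3\log\frac1\eta\Big).$$
Integrating the tail bound yields
$$\mathbb E\zeta^2\le C\eta kr+C_\eta k.\tag{11}$$

**Estimation error.** Put $I=S\cup J\cup\hat J$ and $\Delta=\hat u\hat u^*-xx^*$. Let $\Delta_I$ be the restriction of $\Delta$ to $I\times I$. The matrix $\Delta$ has rank at most two, and its range consists of $2k$-sparse vectors. For $f\in\mathcal E_I$, (9) therefore gives
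$$|f^*\Delta f|\le\xi(\hat u)+\xi(x)+\sqrt2\,\eta\|\Delta\|_F.$$
By (8),
$$\|\Delta_I\|_F\le3\xi(\hat u)+3\xi(x)+4\eta\|\Delta\|_F.$$
We also have $\|\Delta\|_F\le\|\Delta_I\|_F+\pi(\hat u)+\sqrt2\kappa\|x\|$. Absorb the term $4\eta\|\Delta_I\|_F$ and use the near-minimality of $\hat u$ to obtain
$$\|\Delta_I\|_F\le C\big(\xi(x)+\eta\kappa\|x\|+1\big).$$

Let $\delta=\mathrm{dist}(\hat u_I,x_I)$. Since $\|x\|\le\|x_I\|+\kappa$, (3) gives
$$\delta\max\{\|x_I\|,\delta\}\le C\|x_I\|(\zeta+\eta\kappa)+C(\kappa\zeta+\eta\kappa^2+\zeta^2).$$
Either $\delta\le2C(\zeta+\eta\kappa)$, or the first term on the right is at most half the left side. In both cases $\delta^2\le C(\eta^{1/2}\kappa^2+\eta^{-1/2}\zeta^2)$. By (10) and (11),
$$\mathbb E\delta^2\le C\eta^{1/2}kr+C_\eta k.$$

The choice of $\hat J$ implies $\|\hat u_{J\setminus\hat J}\|\le\|\hat u_{\hat J\setminus J}\|$. Hence $\|x_{J\setminus\hat J}\|\le\|x_{\hat J\setminus J}\|+2\delta$, and so $\|x_{(S\cup\hat J)^c}\|\le\kappa+2\delta$. Thus $\mathrm{dist}(\hat x,x)\le\kappa+3\delta$, and
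$$\mathbb E\,\mathrm{dist}^2(\hat x,x)\le(1+\eta^{1/4})\mathbb E\kappa^2+C\eta^{-1/4}\mathbb E\delta^2\le(1+C\eta^{1/4})kr+C_\eta k.$$
Take $\eta$ to be a small multiple of $\varepsilon^4$. ∎

### D. Proof of Theorem 3

We first bound the number of signals that photon counts can distinguish in the presence of an arbitrary known field $g$. The argument is a coherent-state dimension count, as in [13].

**Lemma 5:** Let $g,u_1,\dots,u_m\in\mathbb C^n$, let $U$ be unitary, and let $\mathcal Y\subset\mathbb N_0^n$ be finite. Suppose that each law $\mathrm{Poisson}(|Uu_\theta|^2)$ gives mass at most $\beta$ to $\mathcal Y^c$. If $y\sim\mathrm{Poisson}(|g+u_\theta|^2)$ under $\mathbb P_\theta$, then every decoder satisfies
$$\sum_{\theta=1}^m\mathbb P_\theta(\hat\theta(y)=\theta)\le2|\mathcal Y|+2m\beta.$$

*Proof.* Define unit vectors in $\ell_2(\mathbb N_0^n)$ by
$$\phi_u(y)=e^{-\|u\|^2/2}\prod_iu_i^{y_i}/\sqrt{y_i!}.$$
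Then $|\phi_u|^2$ is the law $\mathrm{Poisson}(|u|^2)$, and
$$\langle\phi_u,\phi_v\rangle=\exp\big(u^*v-\|u\|^2/2-\|v\|^2/2\big).$$
By this formula, the vectors $\psi_\theta=e^{-\mathrm i\,\mathrm{Im}(g^*u_\theta)}\phi_{g+u_\theta}$ have the same Gram matrix as the vectors $\phi_{Uu_\theta}$. So some unitary operator maps each $\phi_{Uu_\theta}$ to $\psi_\theta$.

Conjugate the coordinate projection onto $\mathcal Y$ by this operator. The result is a projection $P$ of rank $|\mathcal Y|$ with $\|\psi_\theta-P\psi_\theta\|^2\le\beta$. Let $Q_\theta$ be the coordinate projection onto $\{y:\hat\theta(y)=\theta\}$. Then
$$\mathbb P_\theta(\hat\theta=\theta)=\|Q_\theta\psi_\theta\|^2\le2\,\mathrm{Tr}(PQ_\theta P)+2\beta.$$
Sum over $\theta$, using $\sum_\theta Q_\theta\preceq I$. ∎

We bound Bayes risks for priors that do not depend on $A$. We may therefore fix $A$, with columns $a_j$ of norm at most 1. Our signals will be nonnegative, so $\mathrm{dist}(\hat x,x)\ge\||\hat x|-x\|$. The Bayes risk is then at least the sum of the expected posterior variances of the coordinates.

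**The bound $k/(4e)$.** Let $x_1,\dots,x_k$ be independent uniform bits, and let the other entries vanish. Reveal all bits except one. The two remaining signals $x,x'$ have laws $p_0,p_1$ satisfying
$$\sum_y\sqrt{p_0p_1}=\exp\big(-\tfrac12\||Ax|-|Ax'|\|^2\big)\ge e^{-1/2}.$$
The expected posterior variance of that bit is $\frac12\sum_y p_0p_1/(p_0+p_1)$. By Cauchy–Schwarz, this is at least $\frac14(\sum_y\sqrt{p_0p_1})^2\ge1/(4e)$. Sum over the $k$ bits.

**The prior for the main term.** The bound $(1-\varepsilon)L/G-C_\varepsilon$ is trivial when $L/G\le C_\varepsilon$. We may thus assume that both $G$ and $L/G$ are large in terms of $\varepsilon$. Put
$$\alpha=\varepsilon/7,\qquad\gamma=\alpha^5/18,\qquad\ell=\lceil\gamma k\rceil,\qquad\mu=(1+\alpha)^{-4}L/G.$$
Take $k$ disjoint blocks of $N=\lfloor d/k\rfloor$ coordinates, so that $\log N\ge L-2$. Choose $j_b$ uniformly and independently in each block $b$, and set $x=\sqrt\mu\sum_be_{j_b}$.

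Let $\hat j_b$ be the posterior mode of $j_b$, and let $\mathcal C=\{b:\hat j_b=j_b\}$. If $p_{bj}$ are the posterior probabilities, the Bayes risk is at least
$$\mu\sum_b\mathbb E\Big(1-\sum_jp_{bj}^2\Big)\ge\mu\sum_b\mathbb E\big(1-\max_jp_{bj}\big)=\mu(k-\mathbb E|\mathcal C|).\tag{12}$$
We will show that $\mathbb P(|\mathcal C|\ge\alpha k)\le2\alpha$.

**Controlling interference.** Diagonalize
$$\sum_b\mathbb E\,a_{j_b}a_{j_b}^*=U^*\mathrm{diag}(\lambda_i)U,\qquad\text{so that}\quad\sum_i\lambda_i\le k.$$
Put $q_i=1/\max\{1,\lambda_i\}$ and $v_b=\mathrm{diag}(\sqrt{q_i})\,Ua_{j_b}$. The vectors $v_b$ are independent, with $\|v_b\|\le1$ and $\sum_b\mathbb Ev_bv_b^*\preceq I$. Define
$$Z=\max_{J\subseteq[k]}\Big\|\sum_{b\in J}v_b\Big\|=\sup_{\|u\|\le1}\sum_b(\mathrm{Re}\,u^*v_b)_+.$$
For each $u$, the last sum has mean at most $\sqrt k$, by Cauchy–Schwarz. Symmetrization and contraction [18, Ch. 11], with independent signs $\epsilon_b$, give
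$$\mathbb EZ\le\sqrt k+2\,\mathbb E\Big\|\sum_b\epsilon_bv_b\Big\|\le3\sqrt k.$$
So $Z\le3\sqrt k/\alpha$ except with probability $\alpha$.

Suppose this bound holds and $|\mathcal C|\ge\alpha k$. Then $\ell\le|\mathcal C|$. If $\ell\ge2$, the average of $\|\sum_{b\in J}v_b\|^2$ over the $\ell$-subsets $J$ of $\mathcal C$ is at most
$$\ell+\frac{\ell(\ell-1)}{|\mathcal C|(|\mathcal C|-1)}Z^2\le\ell+\frac{18\gamma\ell}{\alpha^4}=(1+\alpha)\ell.$$
For $\ell=1$ the same bound is trivial. Hence, for some $\ell$-subset $J$ of $[k]$, the following event occurs:
$$\Omega_J=\Big\{J\subseteq\mathcal C,\ \ \Big\|\sum_{b\in J}v_b\Big\|^2\le(1+\alpha)\ell\Big\}.$$

**Bounding $\mathbb P(\Omega_J)$.** Fix $J$ and condition on $(j_b)_{b\notin J}$. These indices contribute a fixed field $g$. Let $\theta=(j_b)_{b\in J}$ range over the tuples that satisfy the norm condition in $\Omega_J$, and put $u_\theta=\sqrt\mu\sum_{b\in J}a_{j_b}$. Then
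$$\sum_iq_i|(Uu_\theta)_i|^2\le\Lambda:=(1+\alpha)\ell\mu.$$
Let $\mathcal Y=\{y:\sum_iq_iy_i\le(1+\alpha)\Lambda\}$. Since $0<q_i\le1$, the Chernoff bound shows that Lemma 5 applies with $\beta=e^{-\alpha^2\Lambda/3}$.

To count $\mathcal Y$, take $t=(1+\alpha)G$. Concavity gives $1-e^{-tq_i}\ge q_i(1-e^{-t})$, and $\prod_iq_i^{-1}\le e^{\sum_i\lambda_i}\le e^k$. Therefore
$$|\mathcal Y|\le e^{t(1+\alpha)\Lambda}\prod_i(1-e^{-tq_i})^{-1}\le\exp\Big(\frac{\ell L}{1+\alpha}+k+2kLe^{-\alpha G}\Big),$$
where we used $ne^{-t}=kLe^{-\alpha G}$.

Lemma 5 gives $\mathbb P(\Omega_J)\le2|\mathcal Y|N^{-\ell}+2\beta$. Summing over at most $2^k$ sets $J$,
$$\mathbb P(|\mathcal C|\ge\alpha k)\le\alpha+2^{k+1}\Big[\exp\Big(-\frac{\alpha\gamma kL}2+3k+2kLe^{-\alpha G}\Big)+\exp\Big(-\frac{\alpha^2\gamma k\mu}3\Big)\Big].$$
When $G$ and $L/G$ are large in terms of $\alpha$, this is at most $2\alpha$ for every $k\ge1$. Hence $\mathbb E|\mathcal C|\le3\alpha k$. By (12), the risk is at least
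$$(1-3\alpha)(1+\alpha)^{-4}\,\frac{kL}G\ge(1-\varepsilon)\frac{kL}G.\qquad∎$$

### E. Proof of Theorem 4

Fix a realization of $A$ with the two stated properties, and let $N=\lfloor d/k\rfloor$. If $N<16$, then $L\le4$, and the Bayes bound $k/(4e)$ from Section D suffices.

Otherwise, use the blocks of Section D, with coordinate 1 in the first block. Put $\mu=(\log N)/16$ and
$$x=te_1+\sqrt\mu\sum_{b=2}^ke_{j_b}.$$
Fix $b\ge2$ and reveal the other indices. Let $\lambda_i$ be the intensities under $x$, and let $\lambda_i^0$ be the intensities with the $b$-th spike removed. The first column has no zero, so $\lambda_i/\lambda_i^0\to1$ as $t\to\infty$. The Kullback–Leibler divergence between the two laws is at most
$$\sum_i\frac{(\lambda_i-\lambda_i^0)^2}{\lambda_i^0}\le\mu\sum_i|A_{ij_b}|^2\Big(1+\sqrt{\lambda_i/\lambda_i^0}\Big)^2\le4\mu+o(1).$$
The law without the spike does not depend on $j_b$. Fano's inequality therefore bounds the probability of identifying $j_b$ by
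$$\frac{4\mu+\log2}{\log N}+o(1)\le\frac12+o(1).$$

As in (12), the Bayes risk given $A$ has lower limit at least $(k-1)\mu/2\ge ckL$ as $t\to\infty$. Such realizations of $A$ have probability at least $1/2$, so Fatou's lemma completes the proof. ∎
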